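# On scale invariance and the loss of long memory for LARCH processes

Claude

*Autonomous unpublished manuscript*

The squares of a linear ARCH (LARCH) process with coefficients of order $j^{d-1}$ have long memory, and sample moments typically converge at the slow rate $n^{1/2-d}$. In this paper, we ask how much of this memory remains in statistics that do not depend on the unit of measurement. Two solutions with the same recent innovations are shown to become proportional at the rate $t^{d-3/2}$, although they approach each other no faster than $t^{d-1/2}$. Central limit theorems and non-central limit theorems of every order are derived from this fact. In particular, ratios of sample moments of equal degree are asymptotically normal at the $\sqrt n$-rate for every $d<\frac12$. Sample autocorrelations of the squares have a slower rate and a non-normal limit when $d>\frac14$.

## 1. Introduction

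LARCH processes go back to Robinson (1991) and are given by

$$X_t=\varepsilon_t\sigma_t,\qquad \sigma_t=a+\sum_{j=1}^\infty b_jX_{t-j}. \tag{1}$$

The following conditions are in force throughout:

(A1) the $\varepsilon_t$ are i.i.d. and continuously distributed, with mean 0 and variance 1;

(A2) $a>0$ and $b=\sum b_j^2<1$;

(B) $(b_j)$ is positive and convex, and $b_j\sim cj^{d-1}$ with $c>0$, $0<d<\frac12$.

Both $b_j=cj^{d-1}$ and FARIMA$(0,d,0)$ weights satisfy (B). The stationary solution is the orthogonal series

$$\sigma_t=a\Big(1+\sum_{k\ge1}\sum_{j_1,\dots,j_k\ge1}b_{j_1}\cdots b_{j_k}\varepsilon_{t-j_1}\cdots\varepsilon_{t-j_1-\cdots-j_k}\Big) \tag{2}$$

(Giraitis *et al.* (2000)). It is ergodic (Beran and Schützner (2009), Proposition 1), and $\mu=E(X_t^2)=a^2/(1-b)$.

Giraitis *et al.* (2000) obtained a fractional Brownian limit for sums of powers of $X_t$. Berkes and Horváth (2003) extended this to smooth functions $f(X_t)$, the limit being proportional to $E[X_0f'(X_0)]$. Squares in related models are treated in Giraitis and Surgailis (2002) and Doukhan *et al.* (2016). Beran and Schützner (2009, Remark 9) suggested estimating $(d,c,a)$ from three autocovariances of $X_t^2$, and inferred from Berkes and Horváth's results a normal limit at the rate $n^{1/2-d}$.

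By (2), however, $a$ is only a unit of measurement. The resulting estimates of $d$ and $c$ are therefore scale invariant, and it turns out that their limit at this rate is zero. This raises the question considered here: *does the long memory of a LARCH process survive when the scale is divided out?* For Gaussian and linear processes, cancelling a leading term usually exposes another one, which again has long memory if $d$ is large enough (Dobrushin and Major (1979), Taqqu (1979), Breuer and Major (1983), Ho and Hsing (1997)). For LARCH processes, to our knowledge, no general theory beyond the first term has been available.

We show that the limit of $\sum F(X_t,\dots,X_{t-r})$ is governed by the order $m$ of the first non-vanishing derivative of $E(F)$ with respect to $\ln a$. The limit is a Hermite process if $m(1-2d)<1$ and a Brownian motion if $m(1-2d)>1$. For a centered homogeneous function, all these derivatives vanish. Such a function thus has short memory, however close $d$ is to $\frac12$. The number of moments required does not depend on $d$.

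We borrow the use of conditional expectations and of derivatives of a mean from Ho and Hsing (1997), where shifts take the place of our dilations. The coupling is of the type used by Wu (2005). Measuring the alignment of two solutions by a determinant is classical for products of random matrices (Bougerol and Lacroix (1985)). The main new step is a sharp polynomial bound for this determinant.

The paper is organized as follows. Section 2 treats coupled solutions and prediction from the remote past. The limit theorems are proved in Section 3 and applied to moment estimation in Section 4. Section 5 lists what remains open. Three lemmas are deferred to the Appendix.

## 2. Coupling and prediction

We write $\|\cdot\|$ for the $L^2$-norm, $C$ for generic finite constants, $\mathcal F_t=\sigma(\varepsilon_s,s\le t)$ and

$$\alpha=\tfrac12-d.$$

For $s<t$ and $k\ge1$, let

$$M_s(t)=E(\sigma_t|\mathcal F_s)=a+\sum_{i\le s}b_{t-i}X_i,\qquad R_k=M_0(k)-a,\qquad \tau_k=\|R_k\|.$$

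Condition (B) implies $b_j-b_{j+1}\asymp j^{d-2}$. Hence

$$\tau_k\asymp k^{-\alpha},\qquad \|R_{k+1}-R_k\|\asymp k^{-1-\alpha}. \tag{3}$$

### 2.1. Determinants of coupled solutions

Let $\varepsilon'_t=\varepsilon_t$ for $t\ge1$, and let $(\varepsilon'_t)_{t\le0}$ be an independent copy of the earlier innovations. Primes mark quantities built from $\varepsilon'$. The whole primed process is independent of $\mathcal F_0$. Put $\mathcal G_s=\mathcal F_0\vee\mathcal F'_s$ for $s\ge0$, and

$$W_s(t,u)=M_s(t)M'_s(u)-M'_s(t)M_s(u).$$

Since $\|\sigma_t-\sigma'_t\|\ge\tau_t$, the two solutions approach each other slowly. They become proportional much faster.

**Theorem 1.** *For $0\le s<t\le u$,*

$$\|W_s(t,u)\|\le Ct^{-\alpha}\min\{1,(u-t)/t\}. \tag{4}$$

*Moreover,* $\|\sigma_t\sigma'_{t+1}-\sigma'_t\sigma_{t+1}\|\asymp t^{d-3/2}$.

**Proof.** For $t\ge1$ and $x=0,1,\dots$, put $h_t(x)=W_{t-1}(t,t+x)$ and $g_t(x)=W_0(t,t+x)$. Insert $M_s(t)=M_{s-1}(t)+b_{t-s}\varepsilon_s\sigma_s$ into the determinant. For $s\ge1$, the terms in $\varepsilon_s^2$ cancel, leaving

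$$W_s(t,u)=W_{s-1}(t,u)+\varepsilon_s\{b_{t-s}h_s(u-s)-b_{u-s}h_s(t-s)\}.$$

By independence, $W_0(t,u)\in L^2$. Inductively, $W_s(t,u)$, $0\le s<t$, is an $L^2$-martingale with respect to $\mathcal G_s$. It thus suffices to bound $h_t$, which satisfies

$$h_t=g_t+\sum_{s=1}^{t-1}\varepsilon_sT_{t-s}h_s, \tag{5}$$

where

$$T_jf(x)=b_j\{f(j+x)-f(j)\}+(b_j-b_{j+x})f(j).$$

By (3) and independence, $\|g_s(x)-g_s(x-1)\|\le C(s+x)^{-1-\alpha}$. Also, $g_s(0)=0$. If $f(0)=0$, then $T_jf(0)=0$ and each increment of $T_jf$ is a non-negative linear combination of increments of $f$.

Let $\bar g_s(x)=\sum_{y=1}^x(s+y)^{-1-\alpha}$. Iterating (5), and using orthogonality and then Minkowski's inequality, we get

$$\|h_t(x)\|^2\le C\sum_{n\ge0}\ \sum_{s+j_1+\cdots+j_n=t}\{T_{j_n}\cdots T_{j_1}\bar g_s(x)\}^2, \tag{6}$$

where $s,j_1,\dots,j_n\ge1$.

Let $\mathcal K$ be the cone of bounded, non-decreasing, concave sequences vanishing at 0. It contains $\bar g_s$ and, by (B), is preserved by each $T_j$. For $f\in\mathcal K$ and integers $L\ge1$, concavity and $b_j-b_{j+L}\le Cb_jL/j$ give

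$$\begin{aligned}
T_jf(\infty)&=b_jf(\infty),\\
T_jf(L)&\le b_jf(j+L)\le b_j(1+j/L)f(L),\\
T_jf(L)&\le C_0b_j(L/j)f(j),
\end{aligned} \tag{7}$$

with $C_0\ge2$ independent of $L$. For $j\ge L$, we have $(L/j)f(j)\le f(L)$. Hence, for all $j$,

$$T_jf(L)\le\tilde b_jf(L),\qquad \tilde b_j=b_j\min\{1+j/L,C_0\}.$$

By dominated convergence, we may fix $L$ so that $\tilde b=\sum\tilde b_j^2<1$.

Consider a term $f=T_{j_n}\cdots T_{j_1}\bar g_s$ of (6). At least one of $s,j_1,\dots,j_n$ is at least $t/(n+1)$. If this holds for $s$, then $\bar g_s(\infty)\le Cs^{-\alpha}$ and $\bar g_s(L)\le Ls^{-1-\alpha}$ yield

$$f(\infty)+tf(L)\le C(n+1)^2t^{-\alpha}\prod_l\tilde b_{j_l}.$$

If it holds for $j_i$, apply the first relation in (7) to $T_{j_1},\dots,T_{j_{i-1}}$ and the third to $T_{j_i}$. This gives

$$f(\infty)+tf(L)\le C(n+1)^2t^{d-1}\prod_{l\ne i}\tilde b_{j_l}.$$

Square these bounds. Sum the first over all $j_l$, and the second over $i$, over $s\le t$ and over the $j_l$ with $l\ne i$. The total is at most $C(n+1)^5\tilde b^{\,n}t^{-2\alpha}$, which is summable in $n$. Since $f(x)\le\min\{f(\infty),xf(L)\}$, (4) follows.

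Finally, $\sigma_t\sigma'_{t+1}-\sigma'_t\sigma_{t+1}=h_t(1)$ and $E(h_t(1)|\mathcal F_0)=a(R_t-R_{t+1})$. The lower bound thus follows from (3). $\square$

***Remark 1.*** Only second moments and $b<1$ were used. The theorem therefore holds in the whole region of second order stationarity, even where $\sigma_t\sigma_{t+1}$ has infinite variance.

### 2.2. Prediction from the remote past

Fix $r\ge0$ and let $V_t=(\sigma_{t-i},X_{t-i})_{0\le i\le r}$. For a real function $F$ on $\mathbb R^{2r+2}$, define

$$DF(v)=\frac{\partial}{\partial u}F(e^uv)\Big|_{u=0}.$$

For some $p\ge1$, we assume the following.

(F) For every $i\ge0$, $D^iF$ exists and
$$|D^iF(v)-D^iF(w)|\le C_i|v-w|(1+|v|+|w|)^{p-1}.$$

(M) $E|X_0|^{4p+4}<\infty$.

Put

$$\kappa_i=E[D^iF(V_0)]=\frac{d^i}{du^i}E[F(e^uV_0)]\Big|_{u=0}.$$

The *scale rank* of $F$ is the smallest $i\ge1$ with $\kappa_i\ne0$. It is infinite if there is no such $i$.

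***Remark 2.*** Condition (F) asks for smoothness along rays only. It covers polynomials of degree at most $p$, and locally Lipschitz functions that are positively homogeneous of degree $p$. Every rank occurs: $\sum_{i=0}^m\binom mi(-1)^{m-i}|X_t|^i/E|X_0|^i$ has mean $(e^u-1)^m$ after dilation by $e^u$.

***Remark 3.*** For Gaussian $\varepsilon_t$, hypercontractivity (Janson (1997), Chapter 5) applied to (2) gives $E|X_0|^q<\infty$ whenever $(q-1)b<1$. For quartic polynomials, $b<1/19$ is then sufficient. This is weaker than condition (M$'_5$) of Beran and Schützner (2009), which implies $b<1/26$.

Let $m_*$ be the smallest integer with $m_*\alpha>\frac12$. Note that $m_*\alpha<1$. Set

$$\beta=\frac1{2p+3},\qquad \delta=\frac{\alpha\beta}{m_*+1},\qquad \eta=\min\Big\{\alpha,\frac\beta4,m_*\alpha-\frac12\Big\}$$

and

$$\xi_k=\tau_k^{-1}R_k\mathbf 1\{|R_k|\le k^{\delta-\alpha}\}.$$

By Lemma 2 in the Appendix, $\xi_k$ is bounded in $L^{4m_*}$ and asymptotically standard normal. Let $H_m$ denote the monic Hermite polynomials.

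**Proposition 1.** *Assume* (F) *and* (M). *Let $0\le m\le m_*$, and suppose that $\kappa_i=0$ for $0\le i<m$.*

(a) *If $m<m_*$, then*
$$\Big\|E[F(V_k)|\mathcal F_0]-\frac{\kappa_m}{m!}\Big(\frac{\tau_k}a\Big)^mH_m(\xi_k)\Big\|=o(k^{-m\alpha}).$$

(b) *If $m=m_*$, then* $\|E[F(V_k)|\mathcal F_0]\|=O(k^{-1/2-\eta})$.

**Proof.** We use induction on $m$, simultaneously for all $F$. The case $m=0$ follows from reverse martingale convergence and the zero–one law.

Let $m\ge1$ and $\zeta_i=D^iF(V'_k)$. For $1\le i\le m$, the induction hypothesis applies to $D^iF$ with $m-i$ in place of $m$. By stationarity and the independence of $\varepsilon'$ and $\mathcal F_0$,

$$\|E(\zeta_i|\mathcal G_{k-j})\|=\|E(\zeta_i|\mathcal F'_{k-j})\|\le Cj^{-(m-i)\alpha},\qquad 1\le j\le k. \tag{8}$$

If $\chi,\zeta\in L^2$ and $\zeta$ is a function of $\varepsilon'$, then $E(\zeta^2|\mathcal F_0)$ is constant. The conditional Cauchy–Schwarz inequality therefore gives

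$$\|E(\chi\zeta|\mathcal F_0)\|\le\|\chi\|\,\|\zeta\|. \tag{9}$$

Because of (9), no integrability is lost in the induction.

Let $k$ be large, and take $J$ and $\ell_j$ from Lemma 3. Apart from a rare event, $e^{\ell_j}$ is the ratio of the forecasts of $\sigma_k$ and $\sigma'_k$ made at time $k-j$. With $j_0=J$ and $j_{l+1}=\min(2j_l,k)$, write

$$\ell_J^i-\ell_k^i=\sum_{l:\,j_l<k}(\ell_{j_l}^i-\ell_{j_{l+1}}^i). \tag{10}$$

We have $\sum_lj_l^{-p-1/2}\le Ck^{-1/2-\eta}$ and, for $i\le m_*$, $\sum_lj_l^{1-i\alpha}\le Ck^{1-i\alpha}$. Lemma 3(b) and (c) thus give, for $1\le i\le m_*$,

$$\|\ell_k^i\|\le Ck^{-i\alpha},\qquad \|\ell_J^i\|\le C(k^{-i\alpha}+k^{-1/2-\eta}). \tag{11}$$

The $l$th term of (10) is $\mathcal G_{k-j_l}$-measurable. Multiply it by $\zeta_i$, condition first on this $\sigma$-algebra, and apply (8), (9) and Lemma 3(b). For $1\le i\le m$, we obtain

$$\begin{aligned}
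\|E[(\ell_J^i-\ell_k^i)\zeta_i|\mathcal F_0]\|&\le C\sum_l\big(k^{-1-\alpha/2}j_l^{1-m\alpha}+j_l^{-p-1/2}\big)\\
&\le C(k^{-m\alpha-\alpha/2}+k^{-1/2-\eta}).
\end{aligned} \tag{12}$$

By Lemma 3(a), $F(V_k)$ may be replaced by $F(e^{\ell_J}V'_k)$ with an $L^2$-error $O(k^{-1/2-\eta})$. Put $\nu=\min(m,m_*-1)$. Since $|\ell_J|\le1$, Taylor's formula gives

$$\Big|F(e^{\ell_J}V'_k)-\sum_{i=0}^\nu\frac{\ell_J^i\zeta_i}{i!}\Big|\le C|\ell_J|^{\nu+1}(1+|V'_k|)^p.$$

Condition on $\mathcal F_0$. The term $i=0$ becomes $\kappa_0=0$, and the remainder is bounded by (9) and (11). Together with (12), this yields

$$E[F(V_k)|\mathcal F_0]=\sum_{i=1}^\nu\frac1{i!}E\big[\ell_k^i\,E(\zeta_i|\mathcal F'_0)\,\big|\,\mathcal F_0\big]+e_k, \tag{13}$$

where

$$\|e_k\|\le C(k^{-(\nu+1)\alpha}+k^{-m\alpha-\alpha/2}+k^{-1/2-\eta}).$$

By (8), (9) and (11), each summand in (13) has norm $O(k^{-m\alpha})$. This proves (b).

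If $m<m_*$, then $\nu=m$ and $m\alpha\le\frac12$, so that $\|e_k\|=o(k^{-m\alpha})$. Insert Lemma 3(c) and the induction hypothesis into (13). By (9), up to an error $o(k^{-m\alpha})$ the sum equals

$$\frac{\kappa_m}{m!}\Big(\frac{\tau_k}a\Big)^mE\Big[\sum_{i=1}^m\binom mi(\xi_k-\xi'_k)^iH_{m-i}(\xi'_k)\,\Big|\,\mathcal F_0\Big].$$

Since $H_m(y+z)=\sum_{i=0}^m\binom miz^iH_{m-i}(y)$, the conditional expectation is $H_m(\xi_k)-E[H_m(\xi'_k)]$. The last term tends to zero by Lemma 2, which proves (a). $\square$

## 3. Limit theorems

Let $Y_t=F(V_t)-\kappa_0$ and $S_n=\sum_{t=1}^nY_t$. Centering does not change $\kappa_i$ for $i\ge1$. Put

$$\pi_j=\|E(Y_j|\mathcal F_0)-E(Y_j|\mathcal F_{-1})\|.$$

Since $\sum_{j\ge k}\pi_j^2=\|E(Y_k|\mathcal F_0)\|^2$, we have

$$\sum_{k\le j<2k}\pi_j\le k^{1/2}\|E(Y_k|\mathcal F_0)\|. \tag{14}$$

Below, $B$ is a two-sided standard Brownian motion.

### 3.1. Central limit theorems

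**Theorem 2.** *Assume* (F) *and* (M). *If the scale rank $m\le\infty$ of $F$ satisfies $m(1-2d)>1$, then the autocovariances of $Y_t$ are absolutely summable and*

$$n^{-1/2}S_{\lfloor nu\rfloor}\Rightarrow s_FB(u)\quad\text{in }D[0,1],\qquad s_F^2=\sum_{k\in\mathbb Z}\operatorname{cov}(Y_0,Y_k).$$

**Proof.** Proposition 1(b) and (14), applied with $k=1,2,4,\dots$, give $\sum\pi_j<\infty$. For a centered, square integrable, causal function of i.i.d. variables, this condition implies both assertions (Hannan (1979), Dedecker *et al.* (2007)). $\square$

The question of Section 1 can now be answered for moment ratios.

**Corollary 1.** *Let $F$ and $G$ be locally Lipschitz and positively homogeneous of the same degree $p\ge1$. Assume* (M) *and $E[G(V_0)]\ne0$, and put $\varrho=E[F(V_0)]/E[G(V_0)]$. Then, for every $0<d<\frac12$, the sequence $(F-\varrho G)(V_t)$ has absolutely summable autocovariances, and*

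$$\sqrt n\left(\frac{\sum_{t=1}^nF(V_t)}{\sum_{t=1}^nG(V_t)}-\varrho\right)\xrightarrow{d}N\left(0,\frac{s^2_{F-\varrho G}}{E[G(V_0)]^2}\right).$$

*Finitely many such ratios converge jointly.*

**Proof.** We have $D^i(F-\varrho G)=p^i(F-\varrho G)$, so the scale rank is infinite. The same is true of linear combinations of such functions. Apply Theorem 2, the Cramér–Wold device and the ergodic theorem. $\square$

***Remark 4.*** The effect is due to the feedback in (1). For example, $\sigma_t\sigma_{t-1}-\varrho\sigma_t^2$ has short memory when $\varrho$ makes its mean zero. For a Gaussian process with the same mean and covariances as $\sigma_t$, the same function has a linear term with total coefficient $2a(1-\varrho)\ne0$, and hence long memory.

### 3.2. Non-central limit theorems

Let $I_m$ be the $m$-fold Wiener–Itô integral with respect to $B$, and let $\varphi_v(x)=(v-x)^{d-1}\mathbf 1\{x<v\}$. For $m(1-2d)<1$, the Hermite process of order $m$ is

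$$Z_m(u)=I_m\Big(\int_0^u\varphi_v^{\otimes m}\,dv\Big),$$

the kernel being square integrable (Taqqu (1979)). Put $c_0=c(1-b)^{-1/2}$.

**Theorem 3.** *Assume* (F) *and* (M). *Let $m\ge1$ satisfy $m(1-2d)<1$, and let $F$ have scale rank at least $m$. Then*

$$n^{m(1/2-d)-1}S_{\lfloor nu\rfloor}\Rightarrow\frac{\kappa_mc_0^m}{m!}Z_m(u)\quad\text{in }D[0,1].$$

*Convergence holds jointly, with the same $B$, for finitely many pairs $(F,m)$.*

**Proof.** Proposition 1(a) and (14) give $\sum_{j<K}\pi_j\le CK^{1/2-m\alpha}$. Now $Y_t-E(Y_t|\mathcal F_{t-K})$ is the sum of $K$ martingale difference sequences with norms $\pi_0,\dots,\pi_{K-1}$. Hence

$$\Big\|S_n-\sum_{t=1}^nE(Y_t|\mathcal F_{t-K})\Big\|\le Cn^{1/2}K^{1/2-m\alpha}. \tag{15}$$

Taking $K=n$ and using Proposition 1(a) again, we get $\|S_n\|^2\le Cn^{2-2m\alpha}$. The exponent exceeds 1, so tightness follows (Billingsley (1968), Theorem 15.6).

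Next, take $K=\lceil\epsilon n\rceil$ with $\epsilon>0$ fixed. After normalization, the error in (15) is $O(\epsilon^{1/2-m\alpha})$. Let $R_{t,K}=\sum_{j\ge K}b_jX_{t-j}$, and let $\xi_{t,K}$ be the corresponding shift of $\xi_K$. By Proposition 1(a) and stationarity,

$$n^{m\alpha-1}\sum_{t\le nu}E(Y_t|\mathcal F_{t-K})=\frac{\kappa_m}{m!}\Big(\frac{n^\alpha\tau_K}a\Big)^m\frac1n\sum_{t\le nu}H_m(\xi_{t,K})+o_p(1). \tag{16}$$

Put $\varphi_{v,\epsilon}(x)=\varphi_v(x)\mathbf 1\{x<v-\epsilon\}$. Its norm $\lambda_\epsilon$ in $L^2(\mathbb R)$ does not depend on $v$. The weights of $n^\alpha R_{\lceil nv\rceil,K}$, rescaled as in Lemma 2, converge in $L^2(\mathbb R)$ to $c\varphi_{v,\epsilon}$. Thus $n^\alpha\tau_K/a\to c_0\lambda_\epsilon$, and the finite-dimensional distributions of $\xi_{\lceil nv\rceil,K}$ converge to those of $I_1(\varphi_{v,\epsilon})/\lambda_\epsilon$.

By continuity of translations in $L^2(\mathbb R)$,

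$$\lim_{\vartheta\to0}\limsup_{n\to\infty}\sup_{|t-t'|\le\vartheta n}n^\alpha\|R_{t,K}-R_{t',K}\|=0.$$

By Lemma 2(b), the same holds for $E|H_m(\xi_{t,K})-H_m(\xi_{t',K})|$. We may therefore approximate the average in (16) by Riemann sums over a fixed grid. It follows that (16) converges, in finite-dimensional distributions, to

$$\frac{\kappa_mc_0^m}{m!}\int_0^u\lambda_\epsilon^mH_m\Big(\frac{I_1(\varphi_{v,\epsilon})}{\lambda_\epsilon}\Big)dv=\frac{\kappa_mc_0^m}{m!}I_m\Big(\int_0^u\varphi_{v,\epsilon}^{\otimes m}dv\Big).$$

As $\epsilon\downarrow0$, this kernel increases to that of $Z_m(u)$, and so converges in $L^2$. Together with (15), this proves the assertion. The same variables $R_{t,K}$ serve for all $F$, which gives joint convergence. $\square$

***Remark 5.*** For $m=1$ and $F=f(X_t)$, we have $\kappa_1=E[X_0f'(X_0)]$. This is the constant found by Berkes and Horváth (2003).

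## 4. Moment estimation

Let $\gamma(l)$ and $\rho(l)$ be the autocovariances and autocorrelations of $X_t^2$. By (A1), $\gamma(0)>0$ and $\rho(l)<1$ for $l\ge1$. Write $\hat\gamma(l)$ and $\hat\rho(l)$ for the usual sample versions, centered at $\hat\mu=n^{-1}\sum X_t^2$. We also consider the uncentered ratios

$$\hat\varrho(l)=\frac{\sum_{t=l+1}^nX_t^2X_{t-l}^2}{\sum_{t=1}^nX_t^4},\qquad \varrho(l)=\frac{E(X_l^2X_0^2)}{E(X_0^4)}.$$

**Theorem 4.** *Let $E(X_0^{20})<\infty$. Each of the following holds jointly for finitely many lags.*

(a) $n^{1/2-d}(\hat\gamma(l)-\gamma(l))\xrightarrow{d}4c_0\gamma(l)Z_1(1)$.

(b) *If $d<\frac14$, then $\sqrt n(\hat\rho(l)-\rho(l))$ has a centered normal limit.*

(c) *If $d>\frac14$, then*
$$n^{1-2d}(\hat\rho(l)-\rho(l))\xrightarrow{d}\frac{4c_0^2\mu^2(1-\rho(l))}{\gamma(0)}\{Z_2(1)-Z_1(1)^2\}.$$
*For $l\ge1$, this limit is neither degenerate nor normal.*

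(d) *For every $0<d<\frac12$, $\sqrt n(\hat\varrho(l)-\varrho(l))$ has a centered normal limit.*

**Proof.** Let $F_l(V_t)=(X_t^2-\mu)(X_{t-l}^2-\mu)$. Then

$$\hat\gamma(l)=\frac1n\sum_{t=1}^nF_l(V_t)-(\hat\mu-\mu)^2+O_p(n^{-1})$$

and

$$E[F_l(e^uV_0)]=e^{4u}\gamma(l)+\mu^2(e^{2u}-1)^2.$$

Thus $F_l$ has $\kappa_1=4\gamma(l)$. Theorem 3 gives $n^\alpha(\hat\mu-\mu)\xrightarrow{d}2\mu c_0Z_1(1)$, and also (a). Next,

$$\hat\gamma(0)(\hat\rho(l)-\rho(l))=\frac1n\sum_{t=1}^n(F_l-\rho(l)F_0)(V_t)-(1-\rho(l))(\hat\mu-\mu)^2+O_p(n^{-1}).$$

The function $F_l-\rho(l)F_0$ is centered and has scale rank 2, with $\kappa_2=8\mu^2(1-\rho(l))$. Theorem 2 now yields (b), and Theorem 3 yields the convergence in (c).

Up to an additive constant, $Z_2(1)-Z_1(1)^2$ is a double Wiener–Itô integral with kernel $\int_0^1\varphi_v^{\otimes2}dv-(\int_0^1\varphi_vdv)^{\otimes2}$. The first term is unbounded near the diagonal and the second is bounded, so the kernel is not zero. A non-zero double integral is not normal.

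Part (d) is a case of Corollary 1. $\square$

***Remark 6.*** The limit in (c) has the form found by Hosking (1996) for linear processes. Part (d) shows that, for LARCH processes, omitting the centering removes this term together with all higher ones.

***Remark 7.*** Let $b_j=cj^{d-1}$, and let the law of $\varepsilon_t$ be known. Since $\gamma(l)$ is proportional to $a^4$, matching $\gamma(0),\gamma(1),\gamma(2)$ determines $(\hat d,\hat c)$ through $\hat\rho(1),\hat\rho(2)$. Suppose that $(d,c)\mapsto(\rho(1),\rho(2))$ has a differentiable local inverse, which is used to define the estimates. By the delta method, $(\hat d,\hat c)$ has rate $\sqrt n$ for $d<\frac14$ and rate $n^{1-2d}$ for $d>\frac14$. The normal limit in Remark 9 of Beran and Schützner (2009) is thus concentrated on the $a$-axis. Under the corresponding invertibility assumption, matching $\varrho(1),\varrho(2)$ instead gives the $\sqrt n$-rate for all $d$. (For a different approach, based on a least squares contrast, see Bardet (2024).)

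## 5. Final remarks

For the functionals studied here, the remote past acts through a common scale factor, up to an error that is too small to cause long memory. Three matters remain open.

First, in the boundary case $m(1-2d)=1$, the argument leading to (15) gives $\|S_n\|=O(\sqrt n\ln n)$, but we have not derived a limit distribution. Second, (M) is unlikely to be the weakest possible moment condition. Third, discontinuous scale invariant statistics, such as the number of turning points of $|X_t|$, do not satisfy (F). Applying Theorem 1 to them would require bounds on the probability that $\sigma_t$ is close to zero.

## Appendix

The first lemma is a bound of Fuk–Nagaev type. Its proof adapts the stopping time method of Burkholder (1973).

**Lemma 1.** *Let $E|X_0|^q<\infty$ for some $q>2$. For every $N>0$, there is a $C$ such that, for all $k,x\ge1$,*

$$P(|R_k|>xk^{-\alpha})\le C(x^{-N}+k^{1-q/2}).$$

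**Proof.** We may assume that $k$ is large. The indices $i,s,t$ below are non-positive. Let $w_t=k^{2\alpha}(k-t)^{-1-2\alpha}$, so that $\sum w_t\le C$ and $w_t\le(k-t)^{-1}$. For $1\le L\le k$,

$$\sum_{t>i+L}w_tb_{t-i}^2\le CL^{-2\alpha}w_i. \tag{17}$$

Indeed, $w_t\le4w_i$ if $t-i\le(k-i)/2$, and $b_{t-i}^2\le Ck^{-2\alpha}w_i$ otherwise.

For $t-i\le\sqrt k$, we have $w_t\le(1+k^{-1/2})^2w_i$. Combining this with (17) for $L=\sqrt k$ gives $\sum_{t>i}w_tb_{t-i}^2\le\frac12(1+b)w_i$ for large $k$. The identity

$$E(\sigma_t^2|\mathcal F_s)=M_s(t)^2+\sum_{s<i<t}b_{t-i}^2E(\sigma_i^2|\mathcal F_s)$$

then implies

$$\sum_{t>s}w_tE(\sigma_t^2|\mathcal F_s)\le C\sum_{t>s}w_tM_s(t)^2. \tag{18}$$

Now fix an integer $L\le k$. In the Hilbert space $\mathbb R\oplus\ell^2(w)$, with norm $|\cdot|$, define

$$z_i=\big(L^{-\alpha}k^\alpha b_{k-i};\ (b_{t-i}\mathbf 1\{t-i>L\})_{t\le0}\big),\qquad U_s=\sum_{i\le s}X_iz_i.$$

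By (17), $|z_i|^2\le CL^{-2\alpha}w_i$. Hence $U_s$ is an $L^2$-martingale, and $U_s\to0$ almost surely as $s\to-\infty$.

Let $\Omega_s=\{X_i^2\le k-i\text{ for all }i\le s\}$. Markov's inequality gives $P(\Omega_0^c)\le Ck^{1-q/2}$. For $t>s$,

$$M_s(t)=a+U_s(t)+\sum_{t-L\le i\le s}b_{t-i}X_i.$$

The last sum is empty unless $t\le s+L$. On $\Omega_s$, its square is at most $4L/w_t$, by the Cauchy–Schwarz inequality. Therefore (18) yields

$$E(|U_0-U_s|^2|\mathcal F_s)\le C_1L^{-2\alpha}(|U_s|^2+L^2)\quad\text{on }\Omega_s, \tag{19}$$

with $C_1$ independent of $k$ and $L$.

Let $\Pi(x)$ be the probability that $|U_s|$ exceeds $x$ for some $s\le0$ and that $\Omega_s$ holds at the first such time. On this event, the last increment is bounded by a constant. Thus $|U_s|\le2x$ at that time if $x\ge x_0$, where $x_0\ge L$ is a suitable constant. Doob's inequality, applied conditionally from that time on, and (19) give

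$$\Pi(3x)\le5C_1L^{-2\alpha}\Pi(x),\qquad x\ge x_0.$$

Choose $L$ with $5C_1L^{-2\alpha}\le3^{-N}$. Then $\Pi(x)\le Cx^{-N}$. Since the first coordinate of $U_0$ is $L^{-\alpha}k^\alpha R_k$, the probability in the lemma is at most $\Pi(L^{-\alpha}x)+P(\Omega_0^c)$. $\square$

**Lemma 2.** (a) *If the functions $x\mapsto\sqrt n\,c_{n,\lceil nx\rceil}$ converge to $f$ in $L^2(\mathbb R)$, then $\sum_sc_{n,s}X_s\xrightarrow{d}\sqrt\mu\,I_1(f)$. This holds jointly for finitely many arrays.*

(b) *Under* (M), *$\xi_k$ is bounded in $L^{4m_*}$, $P(\xi_k\ne R_k/\tau_k)\to0$, and $\xi_k\xrightarrow{d}N(0,1)$.*

**Proof.** For weights $n^{-1/2}f(s/n)$ with $f$ a step function of bounded support, (a) follows from the invariance principle for stationary ergodic martingale differences (Billingsley (1968), Theorem 23.1). The general case follows by approximation, since $\|\sum c_sX_s\|^2=\mu\sum c_s^2$.

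In particular, $R_k/\tau_k\xrightarrow{d}N(0,1)$. As $k^{\delta-\alpha}/\tau_k\to\infty$, the truncation is asymptotically immaterial. Finally, integrate the bound of Lemma 1, with $q=4p+4$ and $N>4m_*$, up to $x=k^\delta$. This gives $E|\xi_k|^{4m_*}\le C(1+k^{4m_*\delta-2p-1})\le C$. $\square$

**Lemma 3.** *Assume* (F) *and* (M), *and let $J=\lceil k^{5\beta/2}\rceil$. For all large $k$, there are $\mathcal G_{k-j}$-measurable variables $\ell_j$, $J\le j\le k$, with $|\ell_j|\le1$, such that for $1\le i\le m_*$:*

(a) $\|F(V_k)-F(e^{\ell_J}V'_k)\|\le Ck^{-1/2-\eta}$;

(b) $\|\ell_j^i-\ell_{j'}^i\|\le C(k^{-1-\alpha/2}j^{1-i\alpha}+j^{-p-1/2})$ *for* $J\le j\le j'\le\min(2j,k)$;

(c) $\|\ell_k^i-(\tau_k/a)^i(\xi_k-\xi'_k)^i\|=o(k^{-i\alpha})$.

**Proof.** Let $N_j=M_{k-j}(k)$, which has the law of $a+R_j$, and put

$$A_j=\{\max(|N_j-a|,|N'_j-a|)\le k^\delta j^{-\alpha}\}.$$

Define $\ell_j=\ln(N_j/N'_j)$ on $A_j$ and $\ell_j=0$ elsewhere. Since $k^\delta J^{-\alpha}\to0$, this is well defined for large $k$. The definition and Lemma 1, with $N\delta\ge2p+1$, give

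$$|\ell_j|\le Ck^\delta j^{-\alpha}\le1,\qquad P(A_j^c)\le Cj^{-2p-1}. \tag{20}$$

For $k-j<t\le k$, put $\Delta_{t,j}=\sigma_tN'_j-\sigma'_tN_j$. By (1),

$$\Delta_{t,j}=W_{k-j}(t,k)+\sum_{k-j<s<t}b_{t-s}\varepsilon_s\Delta_{s,j},$$

and the terms on the right are orthogonal. Take squared norms, and then the maximum or the sum over $t$. Since $b<1$, Theorem 1 gives

$$\max_t\|\Delta_{t,j}\|\le Cjk^{-1-\alpha}\quad(j\le k/2),\qquad \sum_t\|\Delta_{t,j}\|^2\le Cj^3k^{-2-2\alpha}\quad(j\le k). \tag{21}$$

For $j>k/2$, the second bound uses $\sum_{t\le k}t^{-2\alpha}\le Ck^{1-2\alpha}$.

(a) For large $k$, we have $r<J\le k/2$. On $A_J$, the coordinates of $V_k-e^{\ell_J}V'_k$ are $\Delta_{t,J}/N'_J$ and $\varepsilon_t\Delta_{t,J}/N'_J$, for $k-r\le t\le k$.

Let $Q=1+|V_k|+|V'_k|$. Split the sample space into $A_J\cap\{Q\le k^\beta\}$, $A_J^c\cap\{Q\le k^\beta\}$ and $\{Q>k^\beta\}$. By (F), (21), (20) and (M), the norm in (a) is at most

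$$C\big(k^{\beta(p-1)}Jk^{-1-\alpha}+k^{\beta p}J^{-p-1/2}+k^{-\beta(p+2)}\big).$$

Since $\beta(p+\frac32)=\frac12$ and $p\ge1$, the three terms are $O(k^{-1/2-\alpha})$, $O(k^{-1/2-\beta/4})$ and $O(k^{-1/2-\beta/2})$, respectively.

(b) We have

$$N_jN'_{j'}-N'_jN_{j'}=\sum_{k-j'<s\le k-j}b_{k-s}\varepsilon_s\Delta_{s,j'}.$$

By (21) and $b_{k-s}\le b_j$, this variable has norm at most $Cj^{1-\alpha}k^{-1-\alpha}$. On $A_j\cap A_{j'}$, a constant multiple of its modulus bounds $|\ell_j-\ell_{j'}|$. Hence, by (20),

$$\|\ell_j^i-\ell_{j'}^i\|\le C(k^\delta j^{-\alpha})^{i-1}j^{1-\alpha}k^{-1-\alpha}+Cj^{-p-1/2}.$$

It remains to note that $(i-1)\delta\le\alpha/2$.

(c) On $A_k$, we have $\ell_k=(\tau_k/a)(\xi_k-\xi'_k)+O(k^{2\delta-2\alpha})$. There, the difference in (c) is uniformly $O(k^{(i+1)(\delta-\alpha)})$, which is $o(k^{-i\alpha})$ because $(i+1)\delta<\alpha$. On $A_k^c$, the difference is bounded. This event contributes $O(k^{-p-1/2})$ to the norm, which suffices since $i\alpha<1$. $\square$
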